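\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ctx}{C_{\mathrm{tx}}}

\begin{document}

\title{Transmit or Idle on Any Topology: Cyclic Policies and the Worst-Case Value of Gossip Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter keeps $n$ receivers up to date over links that fail independently. In each slot it either pays to transmit to one receiver or idles, and the receivers can \emph{gossip} only while it idles. Let $\rho^*$ be the optimal long-term age of information (AoI) plus transmission cost, per receiver, when all receptions are acknowledged, and let $q$ be the smallest nonzero link success probability. On every topology, provided that $q\rho^*\ge1+\ln\rho^*$, we show that $\rho^*$ equals the value of a deterministic scheduling problem, built from mean passage times, up to a relative error of order $((1+\ln\rho^*)/(q\rho^*))^{1/3}$. A fixed \emph{cyclic} schedule with retransmissions, which uses no gossip acknowledgments, is optimal up to the same error. We then construct directed networks in which every policy without gossip acknowledgments loses a fraction $\Omega((q\rho^*\ln(q\rho^*))^{-1/3})$. Thus, among networks with $q\ge1/2$, the worst-case value of gossip feedback is $(\rho^*)^{2/3+o(1)}$. The exponent $2/3$ is caused by the conflict between transmitting and gossiping: it is at most $1/2$ when both can occur in one slot.
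\end{abstract}

\section{Introduction}

The age of information (AoI) of a receiver is the time since the newest update it holds was generated. When receivers can pass updates to one another, a transmitter can keep their ages low with few transmissions of its own. If this gossip uses the transmitter's channel, however, each transmission also halts the spread of all earlier updates. The transmitter must then decide whom to serve and how long to stay silent. In principle these decisions depend on the ages of all receivers, which it can track only if gossip receptions throughout the network are acknowledged. In this paper we ask what determines the optimal freshness and cost trade-off in a large network, and how much those acknowledgments (ACKs) are worth.

Hasan and Arafa \cite{HA1} introduced this transmit-or-idle problem, together with its gossip ACKs. They proved an age-difference threshold structure for two symmetric receivers and proposed larger networks as future work. Their later papers study version age with sampling costs, for two receivers \cite{HA2} and for fully connected networks \cite{HA3}, again with full feedback. Arbitrary topologies are analyzed in \cite{Yates} for an uncontrolled Poisson source. Li and Duan \cite{LiDuan} give hardness results and approximation algorithms for seeding a graph with reliable links, at prescribed times and without interrupting gossip. Stationary randomized policies, which need no feedback, are within a factor of two of optimal in single-hop broadcast \cite{Kadota}, and are analyzed for multi-hop networks in \cite{Tripathi}. The effect of feedback on version age over multiple hops is studied in \cite{Delfani}. These works do not identify the optimal cost to leading order on general topologies, or the order of the gain from gossip feedback.

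We address both questions in the model of \cite{HA1}, with any number of receivers, any directed topology and heterogeneous links. Our first result applies when the optimal cost per receiver exceeds, by a logarithmic factor, the mean waiting time of the weakest link. It compares the Markov Decision Process (MDP) with a deterministic problem in which the gossip network enters only through its \emph{mean passage times}, and it shows that a cyclic policy that ignores gossip is nearly optimal. The error bound depends only on the optimal cost and the weakest link. In particular, cyclic policies are asymptotically optimal on all large bounded-degree networks whose link probabilities are bounded away from zero. Our second result is a family of directed networks on which the bound on the loss is tight up to logarithmic factors. Passage times fluctuate by at most the order of the square root of their mean, so one might expect feedback to be worth the square root of the cost. The correct worst-case exponent is $2/3$.

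\section{System Model and MDP Formulation}

Slots are indexed by $t=1,2,\dots$, and there are $n$ receivers. A direct transmission from the transmitter (TX) to receiver $x$ carries a fresh update, costs $\Ctx\ge0$, and succeeds with probability $p_x$. The action $u(t)$ belongs to $\mathcal{A}=\{0\}\cup\mathcal{X}$, where $\mathcal{X}=\{x:p_x>0\}$ and $0$ means idling. In an idle slot, each gossip link $(x,y)$ succeeds with probability $p_{xy}$. Outcomes are independent across links and slots. Every receiver is in $\mathcal{X}$ or is reachable from it by gossip. We write $q$ for the smallest nonzero value among all $p_x$ and $p_{xy}$.

The age of receiver $v$ at the start of slot $t$ is $a_v(t)$, with $a_v(1)=1$. Unlike \cite{HA1}, we do not truncate ages. A successful transmission to $x$ gives $a_x(t+1)=1$. After an idle slot, $a_v(t+1)$ is one plus the minimum of $a_v(t)$ and the ages $a_x(t)$ over the successful links $(x,v)$. In all other cases an age grows by one. The cost per receiver of a policy $\pi$ is
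\begin{equation}
\rho^\pi=\limsup_{N\to\infty}\frac{1}{nN}\,\E\sum_{t=1}^N\Big[\sum_v a_v(t)+\Ctx\one\{u(t)\ne0\}\Big].
\end{equation}

Let $\rho^*$ be the infimum over causal randomized policies that see all past link outcomes. Seeing only the ages, as in \cite{HA1}, gives the same infimum. Indeed, the age vector is the state of an MDP, so drawing each action from its conditional law given the current state preserves all state-action marginals \cite[Sec.~5.5]{Puterman}. Let $\rho^\circ$ be the infimum over policies that see only whether their own transmissions succeeded. We call $\rho^\circ-\rho^*$ the \emph{value of gossip feedback}.

It is convenient to draw the gossip outcomes in advance, as i.i.d.\ \emph{rounds}, with round $g$ used in the $g$th idle slot. The \emph{passage time} $T_g(x,v)$ is the number of rounds, starting with round $g+1$, that a packet at $x$ needs to reach $v$. Its mean
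\begin{equation}
d(x,v)=\E\,T_0(x,v)
\end{equation}
is zero if $x=v$ and infinite if there is no path.

We account for age by counting pairs of slots. A \emph{trace} is a sequence of slots, each marked as idle, failed or successful. A successful slot $s$ has a destination $x_s$. Given delays $\theta_s\in[0,\infty]$, the update of slot $s$ \emph{arrives} in the first slot $t\ge s$ such that at least $\theta_s$ of the slots $s+1,\dots,t$ are idle. A pair $\tau\le t$ is \emph{stale} if no update from a slot $s\ge\tau$ arrives before slot $t$. Staleness is \emph{hereditary}: a pair nested in a stale pair is stale.

The \emph{actual delays} for receiver $v$ are $\theta_s=T_{g(s)}(x_s,v)$, where $g(s)$ counts the idle slots before $s$. Since receivers keep and forward their newest update, these delays give
\begin{equation}
a_v(t)=\#\{\tau\le t:(\tau,t)\text{ is stale}\}.
\end{equation}
The \emph{mean delays} for $v$ are $\theta_s=d(x_s,v)$. Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

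\section{Cyclic Policy Description and Performance}

A \emph{schedule} is a finite word $w=w_1\cdots w_{|w|}$ over $\mathcal{A}$, repeated forever. Position $i$ has duration $c_i=1$ if $w_i=0$, and $c_i=1/p_x$ if $w_i=x$. View the repeated word as a trace without failures. Let $\chi_v(i,k)$ be $1$ if $(i,k)$ is stale under the mean delays for $v$, and $0$ otherwise. Define
\begin{equation}
D(w)=\frac{\sum_{i=1}^{|w|}c_i\big[\sum_v\sum_{k\ge i}c_k\chi_v(i,k)+\Ctx\one\{w_i\ne0\}\big]}{n\sum_{i=1}^{|w|}c_i}
\label{eq:D}
\end{equation}
and $D^*=\inf_wD(w)$. This problem has no randomness. A transmission to $x$ takes time $1/p_x$ and costs $\Ctx/p_x$, and its update reaches $v$ after $d(x,v)$ idle slots.

For an integer $r\ge2$, the \emph{cyclic policy} $\pi(w,r)$ idles in slots $1,r+2,2r+3,\dots$. In the remaining slots it works through $w$: it idles once for each letter $0$, and for each letter $x$ it transmits to $x$ until it succeeds. It never uses gossip feedback.

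Write $\Lambda=1+\ln\rho^*$. In Section~\ref{sec:upper} we show that, if $q\rho^*\ge\Lambda$, then both $D^*$ and the cost of a suitable cyclic policy equal
\begin{equation}
\rho^*\Big(1+O\big((\Lambda/(q\rho^*))^{1/3}\big)\Big).
\end{equation}
The exponent arises from a balance. The extra idle slots slow the schedule down, which costs about $\rho^*/r$. They cover the lateness of an update up to a remainder of about $r/q$ rounds. If the schedule is transmitting at that moment, each missing round takes about $r$ slots to come. The total, $\rho^*/r+r^2/q$, is smallest for $r$ of order $(q\rho^*)^{1/3}$. Section~\ref{sec:lower} shows that, on some networks, no policy without gossip feedback does substantially better.

\section{Structural Analysis of the Optimal Cost}
\label{sec:upper}

\subsection{Properties of Passage Times and Stale Pairs}

We need three lemmas. The first is an exponential, discrete-time version of Aldous's variance bound for first passage percolation \cite[Prop.~7]{Aldous}, and it uses his potential function. Bounds of this kind on lattices go back to Kesten \cite{Kesten}.

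\begin{lemma}[Concentration]
\label{lem:conc}
Let $T=T_0(x,v)$ have finite mean $d$, and let $0<\epsilon\le1/2$. Each of $d-(1+\epsilon)T$ and $T-(1+\epsilon)d$ exceeds $z\ge0$ with probability at most $e^{-\epsilon qz}$.
\end{lemma}

\begin{proof}
We use the self-bounding inequality \cite[Thm.~6.12]{BLM}. Suppose that $X\ge0$ is a function of independent variables, that $X_i$ does not depend on the $i$th variable, and that $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. Then $\E e^{\alpha X}\le\exp((e^\alpha-1)\E X)$ for all real $\alpha$.

For a set $\mathcal{I}\ni x$, put $T(\mathcal{I})=\min_{y\in\mathcal{I}}T_0(y,v)$ and $\Phi(\mathcal{I})=\E T(\mathcal{I})$. Suppose that $\mathcal{I}$ is the set holding the packet, with $v\notin\mathcal{I}$. If $\mathcal{L}$ is the set of successful links leaving $\mathcal{I}$ in the next round, then $\Phi$ drops by $X(\mathcal{L})/q$, where $X(\emptyset)=0$ and
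\[
X(\mathcal{L})=q\,\E\max_{(y,y')\in\mathcal{L}}\big(T(\mathcal{I})-T_0(y',v)\big)^+ .
\]
This function is nondecreasing and submodular. Its value on a single link is at most $1$, because the mean wait for that link is at most $1/q$. Hence the conditions above hold with $X_i=X(\mathcal{L}\setminus\{i\})$. By the Markov property, the mean drop of $\Phi$ is $1$, so $\E X=q$.

Let $\mathcal{I}_g$ be the set holding the packet after $g$ rounds. It follows that $\exp(\alpha q(d-\Phi(\mathcal{I}_g))-q(e^\alpha-1)g)$, stopped at $g=T$, is a supermartingale. Fatou's lemma gives
\[
\E\exp\big(\alpha qd-q(e^\alpha-1)T\big)\le1 .
\]
For the first claim take $\alpha=\epsilon$ and use $e^\epsilon-1\le\epsilon(1+\epsilon)$. For the second take $\alpha=\ln(1-\epsilon)\ge-\epsilon(1+\epsilon)$. Markov's inequality completes both cases.
\end{proof}

Next, consider a trace of length $N$, a multiple of $r$, with two sets of delays $\theta$ and $\theta'$. Let $H(\tau)$ count the $t\le N$ for which $(\tau,t)$ is stale under $\theta$, and let $S=\sum_\tau H(\tau)$. Let $s(\tau)\ge\tau$ be the slot whose update arrives first under $\theta$, breaking ties by the earliest slot, and put
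\[
Z(\tau)=\big(\theta'_{s(\tau)}-(1+1/r)\theta_{s(\tau)}\big)^+ .
\]
If no such update arrives by slot $N$, put $Z(\tau)=0$. The \emph{padded} trace has an idle slot inserted before each block of $r$ slots, and has length $N'=(1+1/r)N$.

\begin{lemma}[Padding]
\label{lem:pad}
The number $S'$ of stale pairs of the padded trace under $\theta'$ satisfies
\begin{equation}
\frac{S'}{N'}\le\Big(1+\frac1r\Big)\frac{S+r\sum_\tau Z(\tau)}{N}+r+5 .
\end{equation}
\end{lemma}

\begin{proof}
Let $H'$ be the analog of $H$ for the padded trace. Fix an original slot $\tau$. Suppose that $s=s(\tau)$ arrives in slot $t_0$, so that $H(\tau)=t_0-\tau+1$ and $t_0-s\ge\theta_s$. Let $t_1=t_0+\lceil r(Z(\tau)+1)\rceil$. If $t_1\le N$, at least
\[
(t_1-s)/r-1\ge\theta_s/r+Z(\tau)
\]
idle slots are inserted between $s$ and $t_1$. With the original idle slots they number at least $\theta'_s$, so the update arrives by $t_1$. In all cases, $H'(\tau)$ is at most the padded length of the stretch from $\tau$ to $\min(t_1,N)$. Thus
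\[
H'(\tau)\le(1+1/r)\big(H(\tau)+rZ(\tau)\big)+r+4 .
\]
This also holds if nothing arrives, since then $H(\tau)=N-\tau+1$.

By heredity, $H'(k)\le j+H'(k+j)$ for padded positions $k<k+j$. Hence $H'$ at an inserted slot is at most $(r+1)/2$ plus its mean over the next $r$ slots. Including the inserted slots therefore raises the mean of $H'$ by at most $1/2$.
\end{proof}

The last lemma turns a finite word into a periodic one. Positions carry positive weights, and the weight of a pair is the product of the two weights.

\begin{lemma}[Closing a cycle]
\label{lem:close}
Consider any hereditary notion of staleness in which the status of $(i,k)$ depends only on the letters in positions $i,\dots,k-1$. Let the stale pairs inside a word $w$ have total weight $S$. Let $w^\dagger$ be a word of weight $P$ such that $(i,k)$ is never stale when these letters contain $w^\dagger$ as a block. Then, in the repetition of $ww^\dagger$, the stale pairs starting in one period have weight at most $(\sqrt S+\sqrt2P)^2$.
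\end{lemma}

\begin{proof}
Consider the positions of $w$ that form a stale pair with its last position. All pairs among them are stale, so their weight is at most $\sqrt{2S}$. The same holds for the positions that form a stale pair with its first position. A stale pair not inside $w$ either joins one of these positions to an adjacent copy of $w^\dagger$, or joins $w^\dagger$ to itself or to its next copy. The total is at most $S+2P\sqrt{2S}+2P^2$.
\end{proof}

\subsection{Near-Optimality of Cyclic Policies}

We first bound the cost of a cyclic policy.

\begin{proposition}
\label{prop:ach}
For every schedule $w$ and integer $r\ge2$,
\begin{equation}
\rho^{\pi(w,r)}\le(1+1/r)\big(D(w)+r^2/q\big)+r+5 .
\end{equation}
\end{proposition}

\begin{proof}
Assume $D(w)<\infty$. First run $w$ without the extra idle slots, and measure staleness with the mean delays for $v$. The letters occupy independent geometric numbers of slots $G_i$, with $\E G_i=c_i$ and $\E[G_i(G_i+1)/2]=c_i^2$. The expected number of stale pairs starting in the slots of letter $i$ is therefore $c_i\sum_{k\ge i}c_k\chi_v(i,k)$. Its expected transmission cost is $c_i\Ctx\one\{w_i\ne0\}$.

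The pairs and costs charged to a period are independent of the earlier periods, which determine whether it begins by slot $N$. By Wald's identity and the elementary renewal theorem, this system has long-term cost at most $D(w)$.

The trace of $\pi(w,r)$ is the padding of this trace. Apply Lemma~\ref{lem:pad} with mean delays $\theta$ and actual delays $\theta'$. The trace, and hence $s(\tau)$, is independent of the gossip rounds. Lemma~\ref{lem:conc} with $\epsilon=1/r$ then gives $\E Z(\tau)\le r/q$. Padding does not raise the transmission rate, so averaging over $v$ proves the claim.
\end{proof}

The converse must allow for policies that react to every gossip outcome. We extract a schedule from a sample path of such a policy.

\begin{proposition}
\label{prop:conv}
For every policy $\pi$ and integer $r\ge2$,
\begin{equation}
D^*\le(1+1/r)^3\rho^\pi+O\big((r^2/q)\ln(r^3/q)\big).
\end{equation}
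\end{proposition}

\begin{proof}
Assume $\rho^\pi<\infty$. Run $\pi$ for $N$ slots, where $r$ divides $N$, and fix $v$.

\emph{Step 1: removing the gossip randomness.} We apply Lemma~\ref{lem:pad} with actual delays $\theta$ and mean delays $\theta'$. For a successful slot $s$ with $d(x_s,v)<\infty$, let $Z_s=(\theta'_s-(1+1/r)\theta_s)^+$. For other slots let $Z_s=0$. The unused rounds are independent of the history through slot $s$, so Lemma~\ref{lem:conc} gives $\Pb(Z_s>z)\le e^{-qz/r}$. Define
\[
M_\tau=\max_{\tau\le s\le N}\big(Z_s-(s-\tau)/r^2\big).
\]
A union bound gives $\Pb(M_\tau>z)\le(1+r^3/q)e^{-qz/r}$, and so
\begin{equation}
\E M_\tau\le(r/q)\big(1+\ln(1+r^3/q)\big).
\label{eq:M}
\end{equation}
Since $s(\tau)-\tau\le H(\tau)$, we have $rZ(\tau)\le rM_\tau+H(\tau)/r$. Let $b_v(t)$ count the stale pairs ending at slot $t$ of the padded trace under the mean delays. Lemma~\ref{lem:pad} yields
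\begin{align}
\frac1{N'}\sum_{t\le N'}\E b_v(t)\le{}&\frac{(1+1/r)^2}{N}\sum_{t\le N}\E a_v(t)\notag\\
&+O\big((r^2/q)\ln(r^3/q)\big).
\label{eq:step1}
\end{align}

\emph{Step 2: removing the failed slots.} Delete the failed slots from the padded trace to get a random word $w$. Let $\xi_t$ be $1$, $0$ or $1/p_x$ according as padded slot $t$ is idle, failed or successful to $x$. Given the past and the current action, $\xi_t$ has mean $1$ and second moment at most $1/q$. With the durations as weights, the stale pairs inside $w$ have weight
\begin{align*}
S_v&=\sum_t\xi_t\sum_{\tau=t-b_v(t)+1}^t\xi_\tau\\
&\le\sum_t\xi_t\big(\xi_t+(1+1/r)b_v(t)+V_t\big),
\end{align*}
where $V_t=\max_{0\le j<t}\sum_{\tau=t-j}^{t-1}(\xi_\tau-1-1/r)$.

We have $V_1=0$ and $V_{t+1}=(V_t+\xi_t-1-1/r)^+$. As in the usual drift bound for a queue, squaring gives
\[
\E V_{t+1}^2\le\E V_t^2-(2/r)\E V_t+1/q ,
\]
so $\sum_t\E V_t\le N'r/(2q)$. Both $b_v(t)$ and $V_t$ are determined before slot $t$. Therefore
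\begin{equation}
\E S_v\le(1+1/r)\sum_t\E b_v(t)+N'r/q .
\label{eq:step2}
\end{equation}

\emph{Step 3: forming a schedule.} Let $w^\dagger$ list each $x\in\mathcal{X}$ once and then idle for at least the largest finite $d(x,v)$. Its duration $P$ does not depend on $N$, and it refreshes every receiver. On every sample path, $D^*\le D(ww^\dagger)$. Lemma~\ref{lem:close} thus gives
\[
nD^*\sum_t\xi_t\le\sum_v\big(\sqrt{S_v}+\sqrt2P\big)^2+\Ctx\Big(P+\!\sum_{t\text{ not idle}}\!\xi_t\Big).
\]
Take expectations. The sum on the left has mean $N'$. The mean of the last sum is the expected number of transmissions made by $\pi$. Since $\E S_v$ grows at most linearly, $\E\sqrt{S_v}=o(N)$. Divide by $nN'$, substitute \eqref{eq:step1} and \eqref{eq:step2}, and let $N\to\infty$.
\end{proof}

Ages are at least $1$ and $D(w^\dagger)<\infty$, so $1\le\rho^*<\infty$. The two propositions combine into our first main result.

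\begin{theorem}
\label{thm:upper}
Consider any network and any $\Ctx\ge0$. Let $\Lambda=1+\ln\rho^*$, suppose that $q\rho^*\ge\Lambda$, and put
\begin{equation}
\mathcal{E}=\big((\rho^*)^2\Lambda/q\big)^{1/3}.
\end{equation}
Then $|\rho^*-D^*|=O(\mathcal{E})$, and some cyclic policy satisfies
\begin{equation}
\rho^*\le\rho^\circ\le\rho^{\pi(w,r)}\le\rho^*+O(\mathcal{E}).
\end{equation}
\end{theorem}

\begin{proof}
Take $r=2\lceil(q\rho^*/\Lambda)^{1/3}\rceil$. The hypothesis gives $\mathcal{E}\le\rho^*$, together with
\[
\rho^*/r\le\mathcal{E},\qquad r^2\Lambda/q\le16\mathcal{E},\qquad r^3/q\le64\rho^* .
\]
Proposition~\ref{prop:conv} gives $D^*\le\rho^*+O(\mathcal{E})$. For any $w$ with $D(w)\le D^*+1$, Proposition~\ref{prop:ach} gives $\rho^{\pi(w,r)}\le D^*+O(\mathcal{E})$. Finally, $\rho^*\le\rho^\circ\le\rho^{\pi(w,r)}$ by definition.
\end{proof}

The relative error in Theorem~\ref{thm:upper} vanishes whenever $q\rho^*/\Lambda\to\infty$. The corollary below gives two conditions for this that can be checked without solving the MDP.

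\begin{corollary}
Consider a sequence of networks with $q$ bounded away from zero. Suppose that either $n\to\infty$ with bounded out-degrees, or $\Ctx/n\to\infty$. Then $\rho^*/D^*\to1$, and cyclic policies attain $(1+o(1))\rho^*$.
\end{corollary}

\begin{proof}
It suffices to show that $\rho^*\to\infty$. If out-degrees are at most $k$, then at most $a(k+1)^a$ receivers have age at most $a$ in any slot. This settles the first case. For the second, $B$ transmissions in $N$ slots leave each receiver with total age at least $N^2/(2(B+1))$. Minimizing over $B$ gives $\rho^*\ge\sqrt{2\Ctx/n}$.
\end{proof}

\begin{remark}
\label{rem:conc}
Suppose instead that a gossip round occurs in every slot, and define $\rho^*$ and $\rho^\circ$ for that model. If $q\rho^*\ge\Lambda$, then $\rho^\circ-\rho^*=O(\sqrt{\rho^*\Lambda/q})$.
\end{remark}

\begin{proof}
Let TX run a nearly optimal policy on the true direct outcomes and on privately simulated gossip rounds. Define $H(\tau)$, $s=s(\tau)$ and $\theta_s$ in the simulation. Given the simulation, the true number of stale pairs starting at $\tau$ has mean at most
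\[
s-\tau+1+d(x_s,v)\le(1+\epsilon)H(\tau)+Z_s,
\]
where $Z_s=(d(x_s,v)-(1+\epsilon)\theta_s)^+$. If nothing arrives in the simulation, that number is at most $H(\tau)$. Now $Z_s\le M_\tau+\epsilon H(\tau)$ with $M_\tau=\max_{s'\ge\tau}(Z_{s'}-\epsilon(s'-\tau))$. As in \eqref{eq:M}, $\E M_\tau\le(1+\ln(1+1/(\epsilon^2q)))/(\epsilon q)$. Take $\epsilon=\frac12\sqrt{\Lambda/(q\rho^*)}$.
\end{proof}

\section{Worst-Case Analysis of Gossip Feedback}
\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} cannot be improved for $\rho^\circ-\rho^*$. Our networks reward bursts of transmissions separated by about $\ell$ idle slots. One class of receivers sits behind a lossy path with mean passage time $\ell$. With feedback, TX starts a burst exactly when this path has been crossed. Without feedback it needs a safety margin, of order $\sqrt\ell$ for fixed $q$. After about $\sqrt\ell$ bursts the margins add up to a whole idle phase. Further classes, at distances up to about $\ell^{3/2}$, penalize both keeping this surplus and discarding it. Up to logarithms, the loss is then $\ell$ and the cost is $\ell^{3/2}$.

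\subsection{The Network and a Policy with Feedback}

Let $1/q\ge2$ be an integer. Let $h$ be an integer, assumed throughout to exceed a large absolute constant. Set
\[
\ell=1+h/q,\qquad\nu=\ell/\sqrt h,\qquad\Delta=10^4\nu .
\]
Let $K$ be the least integer with $2^K\Delta\ge2\ell$, and let $J=3\cdot2^K=\Theta(\sqrt h)$. Define weights and slacks by
\[
W_1=1,\quad W_j=\frac1{Kj},\quad\lambda_j=\lceil100j^{2/3}\nu\rceil\quad(2\le j\le J).
\]
Then $W=\sum_jW_j\in[1,2]$ and $\lambda=\lambda_J=\Theta(\ell h^{-1/6})$. Put
\[
\mu=\ell\sum_jjW_j,\qquad\Gamma=\mu-\frac{\ell W}2,\qquad\gamma=\frac{\mu+3\Gamma}4 .
\]
We have $\mu=\Theta(\ell\sqrt h/\ln h)$ and $\mu/2\le\Gamma\le\gamma\le\mu$.

Take $\Ctx=0$. TX has reliable direct links to one \emph{gateway} and to $m$ \emph{isolated} receivers, and has no other direct links. Let $R=m^2/(2\gamma)$. For each $j\le J$, a separate directed path leaves the gateway. Its last node has reliable links to $\lceil RW_j\rceil$ \emph{leaves}, which form class $j$. Path $1$ has $h$ links of success probability $q$. For $j\ge2$, path $j$ has $j\ell-\lambda_j-1$ reliable links.

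The passage time from the gateway to class $j\ge2$ is thus $T_j=j\ell-\lambda_j$. For class $1$, $T_1-1$ is a sum of $h$ geometric variables, with $\E T_1=\ell$ and $\nu^2/8\le\operatorname{Var}T_1\le\nu^2$. Their standardized third absolute moments are bounded for $q\le1/2$. By the Berry--Esseen theorem, there is an absolute constant $\eta\in(0,1/8]$ with
\begin{equation}
\Pb(T_1>\ell+\Delta)\ge\eta .
\label{eq:BE}
\end{equation}

We keep $h$ and $q$ fixed and let $m\to\infty$ through multiples of $\ell$, so that $n/R\to W$. Costs will be compared with the function
\begin{equation}
F(\beta)=(1+\beta)\mu+\frac{\beta^2\Gamma}{1-\beta}+\frac\gamma\beta,\qquad0<\beta<1,
\end{equation}
where $\beta$ stands for the fraction of slots used to transmit. Since $F'(1/2)=0$ and $F''\ge2\gamma$,
\begin{equation}
F(\beta)\ge F^*+\gamma(\beta-\tfrac12)^2,\qquad F^*=F(\tfrac12)\le8\Gamma .
\label{eq:F}
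\end{equation}

\begin{proposition}
\label{prop:with}
With gossip feedback,
\[
\limsup_{m\to\infty}W\rho^*\le F^*+1.5\cdot10^{-4}\,\ell/K+O(\lambda).
\]
\end{proposition}

\begin{proof}
Alternate bursts of $\ell$ transmissions with idle phases. The bursts serve the isolated receivers in round-robin order. An idle phase ends when a packet placed at the gateway at its start would have reached class $1$. The phase lengths $U_1,U_2,\dots$ are i.i.d.\ copies of $T_1$, so half of all slots carry transmissions.

For now, pretend that the gateway always holds a fresh update. We count the stale pairs $(\tau,t)$ of a leaf in class $j$ by type.

\emph{Slot $t$ is idle.} For each $\tau$, the number of these pairs is at most the passage time starting at $\tau$, whose mean is at most $j\ell$.

\emph{Slot $\tau$ is idle and slot $t$ is not.} For each $t$, there are at most $j\ell$ pairs if $j\ge2$. If $j=1$, then $\tau$ lies in the preceding idle phase, whose mean length is $\ell$.

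\emph{Neither slot is idle.} On average, each $\tau$ has $(\ell+1)/2$ partners in its own burst. If $j=1$ it has no others. If $j\ge2$ it has $\ell$ more for each $b\ge1$ such that the next $b$ phases have total length below $T_j$. There are $j-1$ values $b<j$. For $b=j$, the event has probability at most $j\nu^2/\lambda_j^2\le10^{-4}j^{-1/3}$ by Chebyshev's inequality. For $b>j$, apply Lemma~\ref{lem:conc} with $\epsilon=1/(2j)$ to $b$ concatenated copies of the route to class $1$. The probability is at most $e^{-(b-j)h/(4j)}$, and these bounds sum to at most $4J/h$.

Since $\sum_{j\ge2}j^{-4/3}\le3$, the average ages of the classes, weighted by $W_j$, sum to at most
\[
\tfrac32\mu+\tfrac12\Gamma+1.5\cdot10^{-4}\,\ell/K+O(\ell/\sqrt h).
\]
An isolated receiver is served at i.i.d.\ intervals with mean $2m$ and variance at most $m\nu^2/\ell$. The isolated receivers therefore have total average age $(1+o(1))m^2=(1+o(1))2\gamma R$.

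To supply the gateway, insert a transmission to it before each block of $r=\lceil\ell h^{-1/4}\rceil$ slots. The idle slots use the same rounds as before, and the gateway's update is never more than $r+1$ slots old. An age $a$ at an original slot thus becomes at most $(1+1/r)a+O(r)$. The age at an inserted slot is at most $r$ plus its mean over the preceding $r$ slots. As $m\to\infty$, the total cost divided by $R$ therefore grows by $O(r+\mu/r)=O(\ell h^{-1/4})=O(\lambda)$. The gateway and path nodes have a total average age that is finite and independent of $m$, so their share vanishes.
\end{proof}

\subsection{The Loss Without Feedback}

Consider a periodic sequence of idle and transmit slots with transmit fraction $\beta\in(0,1)$, and put $\kappa=\beta\ell/(1-\beta)$. For real $x>0$, let $I(x)$ count the idle slots before the $\lceil x\rceil$th transmit slot. Let $x$ be uniform over one period of this index, and set $Y_y=I(x+y)-I(x)$ for $y\ge0$. The function $I(x)-x\ell/\kappa$ is periodic. Hence the law of $Y_y$ is unchanged by a shift of $x$, and
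\begin{equation}
\E Y_y=y\ell/\kappa .
\label{eq:meanY}
\end{equation}
Let $\tilde T_1=\min(T_1,2\ell)$, let $\tilde T_j=T_j$ for $j\ge2$, and define
\[
f(Y)=\sum_jW_j\Pb(\tilde T_j>Y).
\]
Two transmit slots separated by $Y$ idle slots will contribute at least $f(Y)$ to the weighted number of stale pairs. The next lemma bounds the total contribution. Its leading term comes from the convexity argument used for one-dimensional lattice gases \cite{Hubbard}. Its second term is the loss caused by the accumulating margins.

\begin{lemma}[Accumulation of margins]
\label{lem:rigid}
Every such sequence satisfies
\begin{equation}
\int_0^\infty\E f(Y_y)\,dy\ge\frac\kappa\ell(\Gamma-2\lambda)+\frac\kappa{288K}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a convex lower bound.} For $Y\ge0$, let
\[
g_i(Y)=\min\{1,(i-Y/\ell)^+\},\qquad g=\sum_iW_ig_i .
\]
The function $g$ is convex because the $W_i$ decrease, and $\int_0^\infty g=\Gamma$. Let $L_j$ be the affine function that agrees with $g$ on $[(j-1)\ell,j\ell]$. Define the penalty $\Pi_j(Y)=f(Y)-L_j(Y+\lambda)$, so that
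\begin{align}
\Pi_j(Y)={}&\sum_iW_i\big[\Pb(\tilde T_i>Y)-g_i(Y+\lambda)\big]\notag\\
&+(g-L_j)(Y+\lambda).
\label{eq:pen}
\end{align}
Every term is nonnegative. For $i\ge2$, this follows from $T_i\ge i\ell-\lambda$. For $i=1$, only $Y\le\ell-\lambda$ needs checking, and there
\begin{equation}
\Pb(T_1\le Y)\le\nu^2/\lambda^2\le\lambda/\ell .
\label{eq:cheb}
\end{equation}
For $y\in[(j-1)\kappa,j\kappa)$, equation \eqref{eq:meanY} gives
\[
\E f(Y_y)=g(y\ell/\kappa)-W_j\lambda/\ell+\E\Pi_j(Y_y).
\]
After integrating over $y<J\kappa$, it remains to prove that
\begin{equation}
\Pi:=\sum_{j=1}^J\int_{(j-1)\kappa}^{j\kappa}\E\Pi_j(Y_y)\,dy\ge\frac\kappa{288K}.
\label{eq:goal}
\end{equation}

\emph{Step 2: separations that are penalized.} Call $Y$ \emph{$0$-good} if it lies in $[0,\ell/4]\cup[\ell+\Delta,5\ell/4]$, and let $\phi\in[0,\ell/4]$ be its residue modulo $\ell$. Put $\omega_0=0$. For $1\le k\le K$, put $\omega_k=\lambda_{3\cdot2^k}$, and call $Y$ \emph{$k$-good} if it is congruent modulo $\ell$ to some $\phi\in[-\omega_k,\ell/4]$. Values that are not $k$-good are \emph{$k$-bad}.

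For $\ell/4<Y<\ell+\Delta$, the bracket with $i=1$ in \eqref{eq:pen} is at least $\eta$. Indeed, it is at least $1/4$ by \eqref{eq:cheb} if $Y\le\ell-\lambda$, and \eqref{eq:BE} applies otherwise. For $Y>5\ell/4$, we have $(g-L_1)(Y+\lambda)\ge(W_1-W_2)(Y/\ell-1)\ge Y/(10\ell)$. Therefore
\begin{equation}
\Pi_1(Y)\ge\eta Y/(2\ell)\quad\text{if $Y$ is $0$-bad}.
\label{eq:bad0}
\end{equation}
For $1\le k\le K$ and $2^{k-1}<j\le2^k$, we claim that
\begin{equation}
\Pi_j(Y)\ge1/(12K2^k)\quad\text{if $Y$ is $k$-bad}.
\label{eq:badk}
\end{equation}
If $Y\ge(2j+1)\ell$, the last term of \eqref{eq:pen} is at least $W_j-W_{2j+1}\ge W_j/2$, which suffices. Otherwise $(i-1)\ell+\ell/4<Y<i\ell-\omega_k$ for some $1\le i\le2j+1\le3\cdot2^k$. If $i=1$, the first bracket is at least $\eta\ge1/K$. If $i\ge2$, then $Y<T_i$ and $g_i(Y+\lambda)\le3/4$, so the $i$th term is at least $W_i/4$. This proves \eqref{eq:badk}.

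Let $z$ be uniform on $[\kappa/2,\kappa)$ and independent of $x$, and put $Y^{(k)}=Y_{2^kz}$. Let $\epsilon_k$ be the probability that $Y^{(k)}$ is $k$-bad, and let
\[
\bar\epsilon=\E\big[(Y^{(0)}/\ell)\one\{Y^{(0)}\text{ is $0$-bad}\}\big]\ge\epsilon_0/4 .
\]
The variables $2^kz$ are uniform on disjoint intervals of lengths $2^{k-1}\kappa$. Thus \eqref{eq:bad0} and \eqref{eq:badk} give
\begin{equation}
\Pi\ge\frac{\kappa\eta}4\,\bar\epsilon+\frac\kappa{24K}\sum_{k=1}^K\epsilon_k .
\label{eq:Pi}
\end{equation}

\emph{Step 3: not all scales can be good.} Define
\[
\Psi_k(Y)=\min\{1,\phi^+/(2^k\Delta)\}
\]
if $Y$ is $k$-good with residue $\phi$, and $\Psi_k(Y)=0$ otherwise. Let $\psi_k=\E\Psi_k(Y^{(k)})$. Every $0$-good $Y$ satisfies $Y/\ell\le1/4+\Psi_0(Y)$, and $\E Y^{(0)}=3\ell/4$. At the top scale, $\phi\le\ell/4$ and $2^K\Delta\ge2\ell$. Hence
\begin{equation}
\psi_0\ge1/2-\bar\epsilon,\qquad\psi_K\le1/8 .
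\label{eq:ends}
\end{equation}

Splitting the interval at $x+2^kz$ gives $Y^{(k+1)}=Y'+Y''$, where each summand has the law of $Y^{(k)}$. Suppose that both summands are $k$-good and that their sum is $(k+1)$-good. All three residues lie in $[-\lambda,\ell/4]$, and $\lambda<\ell/4$, so they satisfy $\phi=\phi'+\phi''$ exactly. Then $\phi^+\ge(\phi')^++(\phi'')^+-\omega_k$, which gives
\[
\Psi_{k+1}(Y'+Y'')\ge\frac{\Psi_k(Y')+\Psi_k(Y'')}2-\frac{\omega_k}{2^{k+1}\Delta}.
\]
The supposition fails with probability at most $2\epsilon_k+\epsilon_{k+1}$, so
\[
\psi_{k+1}\ge\psi_k-2\epsilon_k-\epsilon_{k+1}-\omega_k/(2^{k+1}\Delta).
\]
Since $\omega_k\le200(3\cdot2^k)^{2/3}\nu$, the last terms sum to less than $1/8$. Summing over $k<K$ and using \eqref{eq:ends}, we obtain
\[
9\bar\epsilon+3\sum_{k=1}^K\epsilon_k\ge\frac14 .
\]
As $\eta\ge1/K$, the right side of \eqref{eq:Pi} is at least $\kappa/(72K)$ times the left side here. This proves \eqref{eq:goal}.
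\end{proof}

\begin{proposition}
\label{prop:without}
Without gossip feedback,
\[
\liminf_{m\to\infty}W\rho^\circ\ge F^*+\ell/(1728K)-O(\lambda).
\]
\end{proposition}

\begin{proof}
The direct links are reliable, so the actions are independent of the gossip rounds. Condition on the first $N$ actions, of which $B$ are transmissions. The services split the time lines of the isolated receivers into at most $B+m$ intervals of total length $mN$. Their total age is therefore at least
\begin{equation}
\frac{(mN)^2}{2(B+m)}=\frac{R\gamma N^2}{B+m}.
\label{eq:iso}
\end{equation}
If $B\le\sqrt N$, this exceeds any fixed multiple of $N$ for large $N$. We may thus assume $B>\sqrt N$.

Call $(\tau,t)$ \emph{$\delta$-stale} if fewer than $\delta$ of the slots $\tau,\dots,t-1$ are idle, and let $S^\delta$ count these pairs. An update sent at or after $\tau$ reaches a leaf no sooner than a packet placed at the gateway at the start of slot $\tau$. The expected total age of the leaves is therefore at least $R\sum_jW_j\E S^{\tilde T_j}$.

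Append one transmit slot and $J\ell$ idle slots, and repeat the result periodically. Let $P=J\ell+1$, so that $\beta=(B+1)/(N+P)$. By Lemma~\ref{lem:close} with unit weights, for each $\delta\le J\ell$ the number of $\delta$-stale pairs per period is at most
\begin{equation}
(1+N^{-1/2})S^\delta+4P^2\sqrt N .
\label{eq:per}
\end{equation}
In the periodic sequence, each slot starts $\delta$ such pairs that end at an idle slot. Each transmit slot ends $\delta-1$ such pairs that start at an idle slot. The remaining pairs join two transmit slots. Averaged over $\delta=\tilde T_j$ and weighted by $W_j$, they number at least $\int_0^\infty\E f(Y_y)\,dy$ per transmit slot, since the integral counts distinct slots exactly and equal slots with weight $1/2$. Also $\E\tilde T_1\ge\ell-\nu$, so $\sum_jW_j\E\tilde T_j\ge\mu-2\lambda$.

Combining these counts with \eqref{eq:iso}, \eqref{eq:per} and Lemma~\ref{lem:rigid}, the expected total age divided by $RN$ is at least $(1-o(1))Q-o(1)$ as $N\to\infty$, uniformly over the actions. Here
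\begin{align*}
Q&=(1+\beta)(\mu-2\lambda)-2+\frac{\beta^2(\Gamma-2\lambda)}{1-\beta}+\frac{\beta\kappa}{288K}+\frac\gamma\beta\\
&\ge\Big(1-\frac{2\lambda}\Gamma\Big)F(\beta)-2+\frac{\beta\kappa}{288K}.
\end{align*}
By \eqref{eq:F}, $(1-2\lambda/\Gamma)F^*\ge F^*-16\lambda$. If $\beta\ge1/3$, then $\beta\kappa\ge\ell/6$, and the last term is at least $\ell/(1728K)$. If $\beta<1/3$, then \eqref{eq:F} supplies an extra $(1-2\lambda/\Gamma)\gamma/36\ge\ell$. In both cases $Q\ge F^*+\ell/(1728K)-O(\lambda)$. Average over the actions and use $n/R\to W$.
\end{proof}

Comparing the two propositions gives our second main result.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $h_0$ such that the following holds for every integer $h\ge h_0$ and every $q\in\{1/2,1/3,\dots\}$. There is a directed network with $\Ctx=0$, direct probabilities in $\{0,1\}$ and gossip probabilities in $\{0,q,1\}$, for which $q\rho^*=\Theta(h^{3/2}/\ln h)$ and
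\begin{equation}
\rho^\circ-\rho^*=\Omega\Bigg(\bigg(\frac{(\rho^*)^2}{q\ln(q\rho^*)}\bigg)^{1/3}\Bigg).
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
We have $1/1728-1.5\cdot10^{-4}>4\cdot10^{-4}$, $K=\Theta(\ln h)$ and $\lambda=O(\ell h^{-1/6})$. For large $m$, Propositions~\ref{prop:with} and~\ref{prop:without} therefore give $\rho^\circ-\rho^*=\Omega(\ell/\ln h)$.

Proposition~\ref{prop:with} also gives $\rho^*=O(\mu)$. Under any policy, a leaf in class $j\ge2$ has average age at least $T_j\ge j\ell/2$, so $\rho^*=\Omega(\mu)$. Thus $\rho^*=\Theta(\ell\sqrt h/\ln h)$. Since $q\ell=\Theta(h)$, the cube root in \eqref{eq:lower} is $\Theta(\ell/\ln h)$.
\end{proof}

For fixed $q$ and growing $h$, these networks satisfy the hypothesis of Theorem~\ref{thm:upper}, and the two bounds differ by a factor of order $(\ln\rho^*)^{2/3}$. The worst-case value of gossip feedback is therefore $(\rho^*)^{2/3+o(1)}$. By Remark~\ref{rem:conc}, a loss this large is possible only because transmissions silence gossip. For fixed $h$ and $q\to0$, we instead have $\rho^*\to\infty$ while $\rho^\circ/\rho^*$ stays bounded away from $1$. A large cost alone thus does not make feedback negligible, and some condition on weak links is necessary.

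\section{Conclusion}

We analyzed the transmit-or-idle problem on arbitrary topologies with independent link failures. When $q\rho^*$ is large compared with $1+\ln\rho^*$, the optimal freshness and cost trade-off is given to leading order by a deterministic problem involving only direct link probabilities and mean passage times, and a cyclic policy attains it without gossip ACKs. Among directed networks with $q\ge1/2$, these ACKs are worth $(\rho^*)^{2/3+o(1)}$ in the worst case. The characterization is structural, and we have not given an efficient algorithm for minimizing \eqref{eq:D}. Two other questions remain open: the exact logarithmic factor, and whether the exponent is smaller when gossip links are symmetric.

\end{document}
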